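# A LITTLE LASSO IMPROVES ON LEAST SQUARES UNDER ALL SYMMETRIC CONVEX LOSSES AT ONCE

Claude

*Autonomous unpublished manuscript*

## Summary

In the normal linear model, the Lasso has smaller mean squared prediction error than least squares when its regularization parameter is small enough. This paper shows that a single interval of parameter values serves for all symmetric convex losses, and that the same is true of every symmetric convex penalty of polynomial growth. It also determines exactly when the Lasso error is at least as likely as the least squares error to fall in every symmetric convex set. For predictors that cannot be split into two mutually orthogonal groups, this happens if and only if some true coefficient is zero. The length of the common interval for convex losses is found up to a polynomial factor, and normality of the errors is shown to be necessary.

*Key words:* convex order; lasso; least squares estimator; peakedness; universal domination.

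## 1. Introduction

The Lasso (Tibshirani, 1996) is the case $J(b)=\sum_j|b_j|$ of the penalized least squares estimator

$$\hat\beta(\gamma)=\arg\min_b\ \|y-Xb\|^2+\gamma J(b).$$

The classical justification for a penalty is an existence theorem. Hoerl & Kennard (1970) showed that a small ridge penalty lowers the mean squared error of the least squares estimator $\hat\beta=\hat\beta(0)$. Theobald (1974) found one interval of values of $\gamma$ that works for all non-negative definite quadratic losses. Both arguments use the linearity of ridge regression. For the Lasso, the following result was stated by Huang (2003), and its proof was completed by Rosset & Zhu (2004):

*For each true coefficient vector $\beta$ there is a $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$,*

$$\mathrm E\|X(\hat\beta(\gamma)-\beta)\|^2<\mathrm E\|X(\hat\beta-\beta)\|^2 .$$

This concerns squared error summed over the training points. It leaves open whether the gain is paid for elsewhere, for example in prediction at a new point, in the largest coefficient error, or in the coverage of a confidence region. One might expect that it is. Among linear unbiased estimators, least squares maximizes the probability that the error lies in any given symmetric convex set (Berk & Hwang, 1989), and adding a constant bias can only lower that probability (Anderson, 1955).

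We show that nothing is lost under any symmetric convex loss: one $\gamma_0$ works for all of them, and this is a property of convex penalties in general. We then settle the stronger question of whether the Lasso error is more *peaked* than the least squares error in the sense of Sherman (1955), so that it is stochastically smaller in every norm. The answer depends on sparsity. For a generic design, one irrelevant predictor is necessary and sufficient.

Differentiating the risk at $\gamma=0$ cannot prove these statements, because it gives a threshold that depends on the loss. The difficulty resembles the one identified by Rosset & Zhu (2004), where a threshold depended on the sample. We treat it by comparing probabilities of symmetric convex sets. Every such set loses at most order $\gamma^2$, and every proper one that contains a large ball gains at order $\gamma$. A convex loss must put enough weight on sets of the second kind.

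Two earlier lines of work are close to ours. The universal domination of Hwang (1985) concerns all increasing functions of one quadratic norm, over the whole parameter space. We allow all norms at once, over bounded parameter sets. Hargé (2004) compares a contracted normal vector with the original under all convex functions. That comparison requires the mean to be subtracted, which in our problem would discard the bias. We make no claim about data-driven choices of $\gamma$, for which the Lasso can be worse than least squares (Hansen, 2016).

Throughout, $y=X\beta+\varepsilon$, where $X$ is a fixed $n\times p$ matrix of rank $p$. Except in Theorem 4, $\varepsilon\sim\mathrm N(0,\sigma^2I)$ with $\sigma>0$. 'Symmetric' means invariant under $x\mapsto-x$. We write $\phi$ and $\phi_1$ for the standard normal densities on $\mathbb R^p$ and $\mathbb R$, and $C,c$ for positive constants that may change from line to line.

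## 2. Simultaneous improvement results

### 2.1. Statement of the theorems

Call a penalty $J:\mathbb R^p\to\mathbb R$ *regular* if it is symmetric, convex and bounded above by a polynomial. All norms and seminorms are regular, as are the ridge, convex bridge and elastic net penalties.

**Theorem 1.** *Let $J$ be regular and let $B\subset\mathbb R^p$ be bounded. There is a $\gamma_0>0$, depending only on $X,\sigma,J$ and $B$, such that*

$$\mathrm E\,L\big(\hat\beta(\gamma)-\beta\big)\le \mathrm E\,L\big(\hat\beta-\beta\big) \tag{1}$$

*for all $\gamma\in(0,\gamma_0]$, all $\beta\in B$ and all symmetric convex $L:\mathbb R^p\to\mathbb R$. If $J(b)\to\infty$ as $\|b\|\to\infty$, the inequality is strict whenever $L$ is non-constant and the right-hand side is finite.*

Next let $J(b)=\sum_j|D_j^{\mathsf T}b|$, where the $D_j$ are finitely many non-zero vectors. This is the generalized Lasso of Tibshirani & Taylor (2011). Join indices $j$ and $k$ when $D_j^{\mathsf T}(X^{\mathsf T}X)^{-1}D_k\ne0$, and call the connected components *blocks*. The *rank* of a block is the dimension of the span of its $D_j$. Let $d(\beta)$ be the smallest rank of a block in which every $D_j^{\mathsf T}\beta$ is non-zero, with $d(\beta)=\infty$ if there is no such block.

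**Theorem 2.** *Consider the generalized Lasso, and let $1\le d\le p$.*

(a) *Let $B$ be a bounded set on which $d<d(\beta)$. There is a $\gamma_0>0$ such that*

$$\Pr\big(A(\hat\beta(\gamma)-\beta)\in K\big)\ge\Pr\big(A(\hat\beta-\beta)\in K\big) \tag{2}$$

*for all $\gamma\in(0,\gamma_0]$, all $\beta\in B$, all $d\times p$ matrices $A$ and all symmetric convex Borel sets $K\subset\mathbb R^d$. If the $D_j$ span $\mathbb R^p$, the inequality is strict whenever the right-hand side lies in $(0,1)$.*

(b) *If $d\ge d(\beta)$, there are $A$ and $K$ for which (2) fails for every $\gamma>0$.*

Inversion preserves block-diagonal structure. For the ordinary Lasso, the blocks therefore form the finest partition of the predictors into mutually orthogonal groups. Suppose there is just one block. Then (2) holds for small $\gamma$ for every collection of at most $p-1$ linear contrasts, whatever $\beta$ is. It holds for the whole coefficient vector exactly when some $\beta_j=0$. In that case, recentring any fixed symmetric convex confidence region at the Lasso preserves or raises its coverage at $\beta$.

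The interval in Theorem 1 has to shrink as the signal grows. For the ordinary Lasso, let $\gamma^*(\beta)$ be the supremum of the $\gamma_0$ for which (1) holds at $\beta$ for all $\gamma\le\gamma_0$ and all $L$. Put $T=\max_j|\beta_j|/\mathrm{sd}(\hat\beta_j)$.

**Theorem 3.** *There are positive constants $c,C,\kappa,T_0$, depending only on $X$ and $\sigma$, such that*

$$cT^{-\kappa}e^{-T^2/2}\le\gamma^*(\beta)\le Ce^{-T^2/2}\qquad\text{whenever }T\ge T_0.$$

*The upper bound is already forced by a loss of the form $L(b)=(x_0^{\mathsf T}b)^2$.*

Thus the interval is short for strong signals. However, passing from squared prediction errors at new points to all symmetric convex losses shortens it by at most a power of $T$.

**Theorem 4.** *Let $n\ge2$, and let the errors be independent and identically distributed with mean zero and finite positive variance. If they are not normal, there are an $n\times2$ matrix $X$ with orthonormal columns and vectors $\beta,x_0$ such that the Lasso violates (1) with $L(b)=(x_0^{\mathsf T}b)^2$ for all sufficiently small $\gamma>0$.*

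The proofs use three published results.

* **Log-concavity** (Prékopa, 1973). Marginals of log-concave functions are log-concave. If non-negative measurable functions satisfy $F((x+x')/2)\ge\{F_1(x)F_2(x')\}^{1/2}$ for all $x,x'$, then $\int F\ge(\int F_1\int F_2)^{1/2}$. This is the Prékopa–Leindler inequality.
* **Contraction** (Caffarelli, 2000). A probability measure with a log-concave density relative to $\mathrm N(0,I)$ is the image of $\mathrm N(0,I)$ under a 1-Lipschitz map.
* **Covariance identity** (Houdré, Pérez-Abreu & Surgailis, 1998). Let $z,z'$ be independent $\mathrm N(0,I)$ vectors and $z_t=tz+(1-t^2)^{1/2}z'$. For locally Lipschitz $U,V$ with polynomially bounded gradients, $\mathrm{cov}(U(z),V(z))=\int_0^1\mathrm E(\nabla U(z)\cdot\nabla V(z_t))\,dt$.

### 2.2. Proof of main result

Put $S=\sigma(X^{\mathsf T}X)^{-1/2}$, and define

$$z=S^{-1}(\hat\beta-\beta),\qquad \xi=S^{-1}(\hat\beta(\gamma)-\beta),\qquad f(x)=\frac{J(\beta+Sx)}{2\sigma^2}.$$

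Then $z\sim\mathrm N(0,I)$ and $\xi$ minimizes $\frac12\|x-z\|^2+\gamma f(x)$. Equivalently,

$$z=\xi+\gamma w\qquad\text{for some }w\in\partial f(\xi). \tag{3}$$

**Proof of Theorem 1.** We first remove unpenalized directions. Let $N$ be the subspace of directions along which $x\mapsto J(Sx)$ is constant. On $N^\perp$ the sublevel sets of this function are closed, convex, symmetric and contain no line, so they are bounded. The vectors $\xi$ and $z$ have the same component $z_N$ in $N$, and it is independent of their components in $N^\perp$.

There is nothing to prove if $\mathrm E\,L(Sz)=\infty$. Otherwise $\ell(x)=\mathrm E\,L(S(x+z_N))$ is a symmetric convex function on $N^\perp$, finite almost everywhere and hence everywhere. So we may work in $N^\perp$, and we assume from now on that $N=\{0\}$.

For some integer $q\ge1$ we now have $c\|x\|-C\le f(x)\le C(1+\|x\|)^q$, uniformly over $\beta\in B$. It follows that, with $\alpha=1/(2q)$ and some $r_0$, every $w\in\partial f(x)$ satisfies

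$$\|w\|\le C(1+\|x\|)^q,\qquad\text{and if }\|x\|\ge r_0,\quad \|w\|\ge c_0,\quad w\cdot x\ge\|x\|^\alpha\|w\|, \tag{4}$$

where $c_0>0$. To check the three bounds, use $f(x')\ge f(x)+w\cdot(x'-x)$ with $x'=x+w/\|w\|$, with $x'=0$ and with $x'=\|x\|^\alpha w/\|w\|$.

Let $\mathcal K$ be the class of non-empty, open, symmetric, convex proper subsets of $\mathbb R^p$. For $K\in\mathcal K$ define the inradius and the gain in probability by

$$r(K)=\mathrm{dist}(0,K^c),\qquad \Gamma(K)=\Pr(\xi\in K)-\Pr(z\in K).$$

We may take $\ell$ non-constant with $\ell(0)=0$. Then $\ell\ge0$, the sets $K_h=\{\ell<h\}$ belong to $\mathcal K$ for $h>0$, and

$$\mathrm E\,\ell(z)-\mathrm E\,\ell(\xi)=\int_0^\infty\Gamma(K_h)\,dh. \tag{5}$$

It remains to bound $\Gamma$ from below. The first lemma deals with large sets, and the next two with arbitrary sets.

**Lemma 1.** *There are $R_1,c_1>0$, depending only on $p$ and on $q,C,c_0$ in (4), such that*

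$$\Gamma(K)\ge c_1\gamma\, r^{-2}e^{-r^2/2}$$

*for all $\gamma\in(0,1]$ and all $K\in\mathcal K$ with $r=r(K)\ge R=\max(r_0,R_1)$.*

**Proof.** We have $\Gamma(K)=\Pr(\xi\in K,z\notin K)-\Pr(z\in K,\xi\notin K)$. Put $\rho=r^\alpha$, take $R_1$ large enough that $\rho\ge2$, and write $\bar w=w/\|w\|$ for the direction of the subgradient in (3).

Suppose that $z\in K$ and $\xi\notin K$. There is a unit vector $\nu$ with $\nu\cdot x<\nu\cdot\xi$ for all $x\in K$. Hence $\nu\cdot\xi\ge r$ and $\nu\cdot\bar w<0$, while $\bar w\cdot\xi\ge\rho$ by (4). The vector $r\nu+\rho\bar w$ has squared length at most $r^2+\rho^2$, and its inner product with $\xi$ is at least $r^2+\rho^2$. Since $w\cdot\xi\ge0$, we obtain

$$\|z\|^2\ge\|\xi\|^2\ge r^2+\rho^2,\qquad \mathrm{dist}(z,K^c)\le\gamma\|w\|\le C\gamma(1+\|z\|)^q .$$

For $s\ge1$ the convex set $K'=K\cap\{\|x\|<s\}$ contains the open unit ball. For $\delta<1$, its points at distance less than $\delta$ from $K^c$ therefore lie outside $(1-\delta)K'$. They have volume at most $C\delta s^p$, a bound which is trivial for $\delta\ge1$. Summing over spherical shells of unit width gives

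$$\Pr(z\in K,\xi\notin K)\le C\gamma\,r^{p+q}e^{-(r^2+\rho^2)/2}. \tag{6}$$

Now put $\delta=c_0\gamma/(2r^2)$ and

$$G=\{x\notin K:\ \mathrm{dist}(x,K)<\delta,\ \|x\|^2\le r^2+2\}.$$

We claim that $z\in G$ implies $\xi\in K$. This is clear if $\|\xi\|<r$. Otherwise (4) gives $s=\bar w\cdot z\ge2+\gamma\|w\|$. The point $v=z-s\bar w$ then has $\|v\|^2\le r^2-2$, so $\|v\|\le r-1/r$. The number $t=\gamma\|w\|/s$ satisfies $r\delta\le t<1$. Write $z=x+x'$ with $x\in K$ and $\|x'\|<\delta$. Then

$$\xi=(1-t)z+tv=(1-t)x+t\Big(v+\frac{1-t}{t}\,x'\Big).$$

The last bracket has norm less than $r$, so $\xi\in K$ by convexity.

Let $r\nu$ be a point of $K^c$ nearest to the origin, so that $K\subset\{\nu\cdot x<r\}$. For $u\perp\nu$ with $\|u\|<1$, the ray $\{u+t\nu:t\ge0\}$ leaves $K$ at some $t\le r$. The next segment of length $\delta$ lies in $G$, provided $R_1$ is large. Thus $G$ has volume at least $c\delta$, and

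$$\Pr(\xi\in K,z\notin K)\ge c\gamma\,r^{-2}e^{-r^2/2}.$$

For large $R_1$ this is at least twice the bound in (6), which proves Lemma 1.

**Lemma 2.** *For $K\in\mathcal K$, let $\mu_K$ be the law of $z$ given $z\in K$. Each moment of $\mu_K$ is bounded uniformly in $K$. If $g$ is convex, $\chi\ge0$, and both are smooth with polynomially bounded derivatives, then*

$$\int\chi\;x\cdot\nabla g\,d\mu_K\le\int\big(\chi\,\Delta g+\|\nabla\chi\|\,\|\nabla g\|\big)\,d\mu_K,$$

*where $\Delta$ is the Laplacian.*

The case $\chi=1$ follows from known bounds on Stein kernels (Fathi, 2019). The use of Caffarelli's map in inequalities for convex functions follows Hargé (2004).

**Proof.** Write $\mu_K$ as the law of $\Psi(z)$, with $\Psi$ 1-Lipschitz. Symmetry gives $\mathrm E\,\Psi(z)=0$. Hence $\|\Psi(x)\|\le\mathrm E\|x-z\|\le\|x\|+\sqrt p$, which bounds the moments. Apply the covariance identity to $(\chi\,\partial_ig)\circ\Psi$ and $\Psi_i$, and sum over $i$. This gives

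$$\int\chi\;x\cdot\nabla g\,d\mu_K=\int_0^1\mathrm E\,\mathrm{tr}\Big(\big(\chi\nabla^2g+\nabla g\,\nabla\chi^{\mathsf T}\big)(\Psi(z))\;\Psi'(z)\Psi'(z_t)^{\mathsf T}\Big)dt .$$

The product of Jacobians has operator norm at most 1, and the Hessian $\nabla^2g$ is non-negative definite. The inequality follows.

The Laplacian of a convex function is a non-negative measure, which we also denote by $\Delta$.

**Lemma 3.** *Let $f=f_0+f_1$, where $f_0$ and $f_1$ are convex and satisfy the first bound in (4). There is a function $W(x)=C(1+\|x\|^2)^q$ such that, for all $K\in\mathcal K$ and $\gamma\in(0,1]$,*

$$\Gamma(K)\ge\gamma\Big(\int_Ke^{-\gamma W}\phi\;d(\Delta f_0)-\int_Kx\cdot\nabla f_0\;\phi\,dx\Big)-C\gamma^2\Pr(z\in K).$$

*The constants depend only on $p$ and on that bound. In particular, taking $f_0=0$ gives $\Gamma(K)\ge-C\gamma^2$.*

**Proof.** First replace $f_0$ and $f_1$ by their convolutions with a smooth probability density supported in the ball of radius $\eta\le1$ about the origin. The gradient bounds hold uniformly in $\eta$. Choose $W\ge\|x\|\|\nabla f\|+\frac12\|\nabla f\|^2$, independently of $\eta$, and put $\chi=e^{-\gamma W}$. By (3), the density of $\xi$ is

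$$\begin{aligned}\phi(x+\gamma\nabla f)\det(I+\gamma\nabla^2f)&\ge\phi(x)\,e^{-\gamma x\cdot\nabla f-\gamma^2\|\nabla f\|^2/2}\,(1+\gamma\Delta f)\\&\ge\phi(x)\big(1-\gamma x\cdot\nabla f-\tfrac12\gamma^2\|\nabla f\|^2+\gamma\chi\Delta f\big).\end{aligned}$$

Integrating over $K$ and using the moment bounds, we get

$$\frac{\Gamma(K)}{\Pr(z\in K)}\ge\gamma\sum_{i=0}^1\int(\chi\Delta f_i-x\cdot\nabla f_i)\,d\mu_K-C\gamma^2 .$$

We have $0\le1-\chi\le\gamma W$ and $\|\nabla\chi\|\le\gamma\|\nabla W\|$. Lemma 2 therefore shows that the integral with $i=1$ is at least $-C\gamma$. This proves the result for the smoothed functions.

Apply it to $sK$ with $s<1$, and let $\eta\to0$. The smoothed minimizers converge to $\xi$ for every $z$, and the closure of $sK$ lies in $K$. So $\Pr(\xi\in K)$ is at least the upper limit of the smoothed probabilities of $sK$. The gradients converge almost everywhere and are dominated. The Laplacians converge vaguely, so the lower limit of their integrals over the open set $sK$ is at least the integral for $\Delta f_0$. Letting $s\uparrow1$ proves Lemma 3.

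We return to (5). Let $a=\max_{\|x\|\le R}\ell(x)$. If $h>a$, then $r(K_h)\ge R$. If $h\le2a$, then $r(K_h)\le2R$, because $\ell(2x)\ge2\ell(x)$. Split the integral at $a$ and $2a$, and use Lemma 3 on the first part and Lemma 1 on the other two. The last part is strictly positive, so

$$\mathrm E\,\ell(z)-\mathrm E\,\ell(\xi)>a\big(c_2\gamma-C\gamma^2\big),\qquad c_2=c_1(2R)^{-2}e^{-2R^2}.$$

The loss enters only through the factor $a\ge0$. Taking $\gamma_0=\min(1,c_2/C)$ completes the proof of Theorem 1.

### 2.3. Proof of the peakedness criterion

For the generalized Lasso,

$$f(x)=\sum_j\lambda_j|u_j\cdot x+\tau_j|,\qquad u_j=\frac{SD_j}{\|SD_j\|},\quad\tau_j=\frac{D_j^{\mathsf T}\beta}{\|SD_j\|},\quad\lambda_j=\frac{\|SD_j\|}{2\sigma^2}.$$

Two indices are joined exactly when $u_j\cdot u_k\ne0$. Let $H_j=\{x:u_j\cdot x=-\tau_j\}$.

**Proof of Theorem 2.** We begin with (b). Take a block of rank $d(\beta)$ in which no $\tau_j$ vanishes, and let $U$ be the span of its $u_j$. All other $u_k$ are orthogonal to $U$, so the minimization separates over $U$ and $U^\perp$. On a small ball $K_0\subset U$ centred at the origin, the terms of $f$ from this block have the constant gradient $v=\sum\lambda_j\,\mathrm{sign}(\tau_j)u_j$. This is non-zero, since $v\cdot S^{-1}\beta=\sum\lambda_j|\tau_j|>0$. By (3), the components in $U$ satisfy

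$$\Pr(\xi_U\in K_0)=\Pr(z_U\in K_0+\gamma v)<\Pr(z_U\in K_0)$$

for all $\gamma>0$. This event involves $d(\beta)\le d$ contrasts, which proves (b).

For (a), we again integrate out $z_N$. The function $x\mapsto\Pr(AS(x+z_N)\in K)$ on $N^\perp$ is symmetric and log-concave, and depends on at most $d$ linear forms. Its superlevel sets are symmetric convex sets with the same dependence. So we may assume that the $u_j$ span $\mathbb R^p$.

The boundary of a convex set has normal probability zero, so we may also pass to interiors. In view of Lemma 1, we need only show that $\Gamma(K)>0$, for all small $\gamma$, uniformly over $\beta\in B$ and over those $K\in\mathcal K$ that have $r(K)<R$ and contain a subspace of codimension at most $d$.

For $K\in\mathcal K$, define the sections $K_j(t)=\{x\perp u_j:\ x+tu_j\in K\}$. Let $m_j(t)$ be the standard normal measure of $K_j(t)$ in $u_j^\perp$. This function is symmetric and log-concave, and hence non-increasing on $[0,\infty)$. For $f_0=\lambda_j|u_j\cdot x+\tau_j|$, the measure $\Delta f_0$ is $2\lambda_j$ times surface measure on $H_j$. Using the symmetry of $m_j$ and $\phi_1(s)=\int_s^\infty t\phi_1(t)\,dt$, we find

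$$Q_j(K):=\int_K\phi\,d(\Delta f_0)-\int_Kx\cdot\nabla f_0\,\phi\,dx=2\lambda_j\int_{|\tau_j|}^\infty t\phi_1(t)\big(m_j(\tau_j)-m_j(t)\big)dt\ge0. \tag{7}$$

We need two further lemmas.

**Lemma 4.** *For each $j$, all $K\in\mathcal K$, $\gamma\in(0,1]$ and $|\tau_j|\le s\le t$,*

$$\Gamma(K)\ge2\gamma\lambda_j\phi_1(t)\big(m_j(s)-m_j(t)\big)-C\gamma^2m_j(0).$$

**Proof.** Lemma 3, with this $f_0$ and $e^{-\gamma W}\ge1-\gamma W$, gives

$$\Gamma(K)\ge\gamma Q_j(K)-C\gamma^2\Big(\Pr(z\in K)+\int_{K\cap H_j}W\phi\Big).$$

Here $\Pr(z\in K)=\int m_j\phi_1\le m_j(0)$, and $W\phi\le Ce^{-\|x\|^2/8}$. The integral of $e^{-\|x\|^2/8}$ over $K\cap\{u_j\cdot x=t\}$ is symmetric and log-concave in $t$, so it is largest at $t=0$. The substitution $x=2x'$ shows that it is then at most $Cm_j(0)$. Restricting the integral in (7) to $[t,\infty)$ finishes the proof.

**Lemma 5.** *Let $M_j(t)=m_j(t)/m_j(0)$. Then*

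(i) $M_j(t)\le\exp\big(-\frac12\mathrm{dist}(tu_j,K)^2\big)$;

(ii) *if $x\in K$ and $u_j\cdot x\ge2s>0$, then* $M_j(s)\ge2^{1-p}e^{-\|x\|^2/8}$.

**Proof.** For (i), let $\delta=\mathrm{dist}(tu_j,K)$ and $x,x'\in K_j(t)$. Convexity gives $\|x+x'\|\ge2\delta$, and together with symmetry it gives $(x-x')/2\in K_j(0)$. Also

$$\phi\big((x-x')/2\big)=e^{\|x+x'\|^2/8}\{\phi(x)\phi(-x')\}^{1/2}.$$

The Prékopa–Leindler inequality in $u_j^\perp$ now yields $m_j(0)\ge e^{\delta^2/2}m_j(t)$.

For (ii), shrink $x$ so that $u_j\cdot x=2s$. Then $K_j(s)$ contains a translate of $\frac12K_j(0)$ by a vector of length at most $\|x\|/2$. Halving a set in $u_j^\perp$ multiplies its normal measure by at least $2^{1-p}$. Translating a symmetric set by $v$ multiplies its measure by at least $e^{-\|v\|^2/2}$, since $\cosh\ge1$. This proves Lemma 5.

Suppose the required uniform statement is false. Then there is a sequence of triples $(\gamma,\beta,K)$ of the kind specified, with $\gamma\to0$ and $\Gamma(K)\le0$. We suppress the sequence index. Passing to a subsequence, we may assume that $\{j:\tau_j=0\}$ is fixed, and that the subspaces contained in the sets $K$ converge to a subspace $V$ of codimension at most $d$. Lemma 4 gives

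$$M_j(s)-M_j(t)\to0\qquad\text{for fixed }t\ge s\ge\sup|\tau_j|. \tag{8}$$

Call $j$ *free* if $M_j(t)\to1$ for every $t$. By (8), $j$ is free if $\tau_j=0$.

An index $j$ is also free if there is a vector $v$ with $u_j\cdot v\ne0$ and $\mathrm{dist}(tv,K)\to0$ for every $t$. Indeed, for fixed $s>\sup|\tau_j|$, Lemma 5(ii) then gives $\liminf M_j(s)>0$. By (8), $M_j(2s)/M_j(s)\to1$. Log-concavity gives $M_j(s)\ge M_j(2s)/M_j(s)$, so $M_j(s)\to1$.

Every block contains a free index. Either it contains a $j$ with $\tau_j=0$, or its rank exceeds $d$. In the second case its span is not contained in $V^\perp$, and the preceding paragraph applies with some $v\in V$.

If $j$ is free, Lemma 5(i) gives $\mathrm{dist}(tu_j,K)\to0$ for every $t$. Taking $v=u_j$, we see that every index joined to $j$ is free. Hence all indices are free, and $\mathrm{dist}(tu_j,K)\to0$ for all $j$ and $t$. The $u_j$ span $\mathbb R^p$ and the sets $K$ are convex, so $r(K)\to\infty$. This contradicts $r(K)<R$ and completes the proof of Theorem 2.

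**Remark.** No condition on $d(\beta)$ is needed for a strongly convex regular penalty, such as ridge or the elastic net. If $r(K)<R$, choose a unit vector $\nu$ with $K\subset\{|\nu\cdot x|<R\}$, and apply Lemma 3 with $f_0=c(\nu\cdot x)^2/2$. This gives

$$\frac{\Gamma(K)}{\Pr(z\in K)}\ge c\gamma\Big(1-\int(\nu\cdot x)^2d\mu_K\Big)-C\gamma^2.$$

The section measures decrease away from zero, so the integral is at most the variance of a standard normal variable truncated to $(-R,R)$, which is less than 1. Together with Lemma 1, this proves (2) with $d=p$ for small $\gamma$, on every bounded set $B$.

### 2.4. Length of the interval

**Proof of Theorem 3.** Now $u_1,\dots,u_p$ form a basis, and $T=\max_j|\tau_j|$. All constants in this proof are independent of $\beta$. We take $T$ large, and write $a\lesssim b$ for $a\le CT^Cb$.

The subgradients of $f$ are bounded, so $\|\xi-z\|\le C\gamma$. This is the data-independent bound in the proof of Lemma 2 of Rosset & Zhu (2004). Moreover $w\cdot x\ge f(x)-f(0)\ge c\|x\|-CT$ for $w\in\partial f(x)$. Thus (4) holds with $q=1$ and $r_0=CT$, and Lemma 1 holds with $R=C_0T$ for some $C_0\ge1$.

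For the upper bound, take $j$ with $|\tau_j|=T$ and a unit vector $\nu$ orthogonal to all $u_k$ with $k\ne j$. Then $\nu\cdot\xi=\nu\cdot z-\gamma\lambda_j(\nu\cdot u_j)s_j$, where $\nu\cdot u_j\ne0$ and $|s_j|\le1$. We have $s_j=\mathrm{sign}(\tau_j)$ unless $|u_j\cdot z|\ge T-C\gamma$. For $\gamma T\le1$, it follows that $|\mathrm E((\nu\cdot z)s_j)|\le Ce^{-T^2/2}$ and $\mathrm E\,s_j^2\ge\frac12$. Hence

$$\mathrm E(\nu\cdot\xi)^2-\mathrm E(\nu\cdot z)^2\ge c\gamma^2-C\gamma e^{-T^2/2},$$

which is positive when $\gamma$ is a large constant multiple of $e^{-T^2/2}$.

For the lower bound we need an error term that decays with the inradius. Put $Q=\sum_jQ_j$.

**Lemma 6.** *If $K\in\mathcal K$, $r=r(K)$ and $\gamma(1+r)\le1$, then*

$$|\Gamma(K)-\gamma Q(K)|\le C\gamma^2(1+r)^{p+2}e^{-r^2/2}.$$

**Proof.** Summation over shells shows that, for every affine subspace $F$,

$$\int_{F\cap\{\|x\|\ge r\}}(1+\|x\|)^2e^{C\gamma\|x\|}\phi\le C(1+r)^{p+2}e^{-r^2/2}. \tag{9}$$

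We split the law of $\xi$ according to which coefficients vanish, as in Ewald & Schneider (2020).

Off the hyperplanes $H_j$, the density is $\phi(x+\gamma\nabla f)$. It differs from $(1-\gamma x\cdot\nabla f)\phi$ by at most $C\gamma^2$ times the integrand in (9).

At points lying on $H_j$ alone, the surface density is $\int_{-\gamma\lambda_j}^{\gamma\lambda_j}\phi(x+\gamma v+su_j)\,ds$, where $v$ is the bounded gradient of the other terms of $f$. It differs from $2\gamma\lambda_j\phi$ by at most the same amount.

If $\xi\in K^c\cap H_j\cap H_k$ with $j\ne k$, then $z$ is within $C\gamma$ of an affine subspace of codimension 2, and $\|z\|\ge r-C\gamma$. Applying (9) to the translates of that subspace bounds this probability by $C\gamma^2(1+r)^{p+2}e^{-r^2/2}$.

Up to the stated error, therefore,

$$\Pr(\xi\notin K)-\Pr(z\notin K)=\gamma\Big(\int_{K^c}\phi\,d(\Delta f)-\int_{K^c}x\cdot\nabla f\,\phi\,dx\Big).$$

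The bracket equals $-Q(K)$, because (7) vanishes when $K$ is replaced by $\mathbb R^p$. This proves Lemma 6.

Letting $\gamma\to0$ in Lemmas 1 and 6 gives

$$Q(K)\ge c_1r^{-2}e^{-r^2/2}\qquad\text{if }r=r(K)\ge R. \tag{10}$$

Write $Q^0$ for $Q$ at $\beta=0$. It satisfies (10) with a constant $R_0$ in place of $R$.

Fix a loss $\ell$ as in (5). Put $a=\max_{\|x\|\le4R}\ell(x)$ and $r_h=r(K_h)$, and define

$$I=\int_0^ae^{-r_h^2/2}dh,\qquad G=\int_0^aQ(K_h)\,dh,\qquad G^0=\int_0^aQ^0(K_h)\,dh.$$

Levels $h>a$ contribute positively to (5), and $r_h\le4R$ for $h\le a$. So, if $\gamma(1+4R)\le1$, Lemma 6 shows that (5) exceeds $\gamma G-C\gamma^2T^{p+2}I$. It remains to prove

$$e^{-T^2/2}I\lesssim G. \tag{11}$$

First, $I\lesssim G^0$. To see this, let $a_0=\max_{\|x\|\le R_0}\ell(x)$, so that $2a_0\le a$. Levels in $(a_0,2a_0]$ have $r_h\le2R_0$. The part of $I$ from $(0,a_0]$ is therefore at most a constant times the rest, and (10) for $Q^0$ controls the rest.

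Next we compare $G$ with $G^0$. Let $z_\perp$ be the component of $z$ orthogonal to $u_j$, and put

$$g_j(t)=\mathrm E\min\{\ell(tu_j+z_\perp),a\},\qquad \Lambda_s(g)=\int_s^\infty t\phi_1(t)\big(g(t)-g(s)\big)dt.$$

By (7), $G=\sum_j2\lambda_j\Lambda_{|\tau_j|}(g_j)$ and $G^0=\sum_j2\lambda_j\Lambda_0(g_j)$. For $0\le t\le2R$ define

$$\bar g_j(t)=\mathrm E\big(\ell(tu_j+z_\perp)\,\mathrm I(\|z_\perp\|\le2R)\big),$$

and extend $\bar g_j$ as a constant beyond $2R$. It is convex and non-decreasing on $[0,2R]$, and $\Lambda_s(\bar g_j)=\int_s^{2R}\bar g_j'\phi_1$ for $s\le2R$. Since $\bar g_j'$ is non-decreasing there and $|\tau_j|\le T\le R$,

$$e^{-T^2/2}\Lambda_0(\bar g_j)\lesssim\Lambda_{|\tau_j|}(\bar g_j). \tag{12}$$

Put $\rho_h=\max(r_h,2R)$. For every $t\ge0$ we have

$$0\le g_j(t)-\bar g_j(t)\le\int_0^a\Pr\big(\|tu_j+z_\perp\|\ge\rho_h\big)\,dh.$$

For $t\le2R$ this holds because truncation at $a$ has no effect when $\|z_\perp\|\le2R$. For $t>2R$, the function $g_j$ is non-decreasing and the right-hand side bounds $g_j(t)$ itself. By (9), uniformly in $s\ge0$,

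$$|\Lambda_s(g_j)-\Lambda_s(\bar g_j)|\lesssim I':=\int_0^ae^{-\rho_h^2/2}dh.$$

Combining this with (12) and $I\lesssim G^0$ gives $e^{-T^2/2}I\lesssim G+I'$.

By (10), the levels with $r_h\ge R$ contribute $\lesssim G$ to $I'$. The other levels contribute at most $e^{-3R^2/2}I\le e^{-3T^2/2}I$, which can be absorbed into the left-hand side when $T$ is large. This proves (11), and with it Theorem 3.

### 2.5. Necessity of normal errors

**Proof of Theorem 4.** Let $X$ have orthonormal columns $a_1,a_2$, and put $\zeta_j=a_j\cdot\varepsilon$. The Lasso soft-thresholds $\beta_j+\zeta_j$ at $\gamma/2$. Take $x_0=(1,t)^{\mathsf T}$, and choose $\beta$ so that $-\beta_j$ is not an atom of $\zeta_j$. By dominated convergence, the right derivative of the risk at $\gamma=0$ is

$$-\mathrm E\Big((\zeta_1+t\zeta_2)\big(\mathrm{sign}(\beta_1+\zeta_1)+t\,\mathrm{sign}(\beta_2+\zeta_2)\big)\Big).$$

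As $\beta_2\to\infty$, this tends to $-\mathrm E((\zeta_1+t\zeta_2)\,\mathrm{sign}(\beta_1+\zeta_1))$. If $\mathrm E(\zeta_2\,\mathrm{sign}(\beta_1+\zeta_1))\ne0$ for some $a_1,a_2,\beta_1$, we can choose $t$ and then $\beta_2$ to make the derivative positive, as required.

Otherwise $\mathrm E(\zeta_2\mid\zeta_1)=0$ for every orthonormal pair. This condition characterizes spherical distributions (Eaton, 1986). Indeed, the characteristic function $\psi$ of $\varepsilon$ then satisfies $a_2\cdot\nabla\psi(sa_1)=0$ for all $s$, so it is constant on spheres. In particular, $(\varepsilon_1+\varepsilon_2)/\sqrt2$ has the same law as $\varepsilon_1$. Iteration and the central limit theorem show that $\varepsilon_1$ is normal, contrary to assumption. This completes the proof.
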